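# Nearest-Neighbor Sample Compression under the Best Metric: Halfplanes, VC Dimension, Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bounds for nearest-neighbor sample compression do not involve the dimension of the space, so a learner that knows the concept class may use any metric it likes. We ask whether every PAC-learnable class can be learned in this way. It cannot: under every metric on the plane, every algorithm that selects and relabels sample points and then applies the 1-NN rule has worst-case error at least 1/4 on halfplanes, at every sample size. The failure begins exactly at VC dimension 2, since every class of VC dimension 1 on a countable domain has a metric under which 12 prototypes suffice. We also show that infinite dimension can be necessary. Decision stumps on one numerical and one categorical feature compress to four prototypes in Hilbert space, yet no prototype algorithm learns them in any finite-dimensional normed space. These results give a complete classification for decision trees over numerical and categorical features.

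## 1 Introduction

A nearest-neighbor (NN) compression algorithm keeps some of the sample points, assigns labels to them, and classifies each query by the closest point kept. Hart's condensed rule [17] has this form. So does the algorithm KSU [18], which keeps a net and relabels it by majority votes. Kontorovich, Sabato and Weiss [19] proved that KSU is Bayes-consistent on an infinite-dimensional example where $k$-NN is not. Their analysis rests on two facts: a relabeled subsample is a sample compression scheme, and the resulting error bound is dimension-free.

The second fact suggests an analogue of the kernel trick. Given a concept class, one can design a metric for it, of any dimension, and pay only for the number of prototypes. Every class of finite VC dimension has a bounded compression scheme [21, 8]. Can the reconstruction function always be the 1-NN rule of a suitable metric? And does an infinite-dimensional metric ever make a class learnable that is not learnable in finite dimensions? We answer both questions in the realizable, distribution-free model.

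**Main results.**

- No metric makes halfplanes learnable by NN compression (Theorem 2). The learner may keep any number of sample points, relabel them freely, and use unlimited computation.
- That example has VC dimension 2. Every class of VC dimension 1 on a countable domain compresses to 12 prototypes under some metric (Theorem 3).
- In a normed space of fixed dimension, NN compression does no better than on the line, up to a power and a factor logarithmic in the domain size (Theorem 5).
- Hilbert space is strictly stronger. There, NN compression learns bounded-size decision trees with one numerical feature and any fixed number of categorical features (Theorem 6). With two numerical features, no metric works.

**Related work.** For a given metric and a fixed distribution, the picture is complete: Hanneke et al. [16] and Györfi and Weiss [14] gave prototype rules that are Bayes-consistent in every separable metric space. These guarantees are not uniform over distributions. The size bounds of [11] depend on the margin and the doubling dimension of a given metric. Work on NN representations [22, 15, 3] counts the Euclidean prototypes needed to represent a function when they need not belong to a sample. In our problem the metric is free, while the prototypes must come from the sample.

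The closest precedents concern linear classifiers. Ben-David, Eiron and Simon [6] showed by counting that some classes of small VC dimension have no efficient embedding into halfspaces. For sign rank, the transition also occurs between VC dimensions 1 and 2 [2]. Ashlagi et al. [4] proved a limitation for embeddings into Banach spaces. Such results cannot exclude halfplanes, which are already linear. We know of no earlier lower bound for prototype selection on a VC class that holds under all metrics.

We borrow several tools. Ramsey homogenization was used against private learners in [1]. The stretched grid is from [7], the tree structure of VC dimension 1 is from [5], and the construction of low-crossing trees by repeated matching is from [10].

**Paper outline.** Sections 2 and 3 define the model. Section 4 states the results and some open problems. Sections 5–7 explain the main ideas, and the appendices contain the remaining proofs in full.

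## 2 Setting and Notation

Let $\mathcal X$ be a set and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a nonempty class. A sample $S_n$ consists of $n$ independent draws from a distribution $\mu$, labeled by some $h\in\mathcal H$. The error of a classifier $f$ is $\mathrm{err}(f)=\mu\{f\ne h\}$. To avoid measurability questions we take $\mu$ to have countable support. All our lower bounds use finite supports.

Let $\rho$ be a metric on $\mathcal X$, with distance ties broken by an arbitrary fixed linear order on $\mathcal X$. We say that $x$ *prefers* $a$ to $b$ if $a$ is closer to $x$ after tie-breaking. For a finite nonempty set $P$ of *prototypes*, $\mathrm{nn}(x,P)$ is the member that $x$ prefers most. A labeling $\lambda:P\to\{0,1\}$ defines the classifier
$$h_{P,\lambda}(x)=\lambda(\mathrm{nn}(x,P)).$$
The $k$-NN rule takes a majority among the $k$ nearest sample points, counted with multiplicity. We write $[N]=\{1,\dots,N\}$.

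## 3 1-NN compression with a free metric

A *prototype learner* maps $S_n$ to a classifier $h_{P,\lambda}$, where $P$ is a nonempty set of sample points and $\lambda$ is arbitrary. It may be randomized and may depend on $\mathcal H$ and $\rho$. This covers plain 1-NN, Hart's rule and KSU. Its worst-case risk is
$$R_n=\sup_{h\in\mathcal H}\ \sup_\mu\ \mathbb E\,\mathrm{err}(h_{P,\lambda}).$$
We call $\mathcal H$ *prototype-learnable under $\rho$* if some prototype learner has $R_n\to0$. The metric may depend on $\mathcal H$, but not on $h$, $\mu$ or the sample.

We say that $\rho$ *condenses $\mathcal H$ to size $m$* if, for every finite nonempty $T\subseteq\mathcal X$ and $h\in\mathcal H$, some $P\subseteq T$ with $|P|\le m$ satisfies $h_{P,h}=h$ on $T$. No relabeling is used here.

**Lemma 1.**

(a) *If a prototype learner has $R_n\le\varepsilon$, then for every finite nonempty $T$ and $h\in\mathcal H$, some $h_{P,\lambda}$ with $P\subseteq T$ and $|P|\le n$ errs on at most $\varepsilon|T|$ points of $T$.*

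(b) *Suppose that for every $\varepsilon>0$ there is $m(\varepsilon)$ such that, for every $h\in\mathcal H$ and finitely supported $\mu$, some $P\subseteq\operatorname{supp}\mu$ with $|P|\le m(\varepsilon)$ has $\mathrm{err}(h_{P,h})\le\varepsilon$. Then $\mathcal H$ is prototype-learnable under $\rho$.*

(c) *If $\rho$ condenses $\mathcal H$ to size $m$, some prototype learner has $R_n=O(m\log n/n)$.*

*Proof.* For (a), run the learner on the uniform distribution on $T$ and take its best possible output.

Parts (b) and (c) are the usual compression bounds [20, 12]. Apply the hypothesis to the empirical distribution. The output is determined by one of $n^m$ index vectors, and for each fixed vector the other examples are independent of it. Hoeffding's inequality and a union bound give $R_n\le 2\varepsilon+O(\sqrt{m\log n/n})$ for $m\le n/2$. Letting $\varepsilon\to0$ slowly proves (b). For (c), replace Hoeffding's inequality by the bound $(1-\alpha)^{n-m}$ on the probability that a classifier of error $\alpha$ fits the other examples. ∎

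## 4 Main results

An *upper halfplane* is a set $\{x\in\mathbb R^2:x_2>ax_1+b\}$. These sets form a class of VC dimension 2.

**Theorem 2.** *Let $\mathcal H$ be the class of upper halfplanes on $\mathbb R^2$ or on $\mathbb Q^2$. For every metric, every prototype learner and every $n$,*
$$R_n\ge 1/4.$$

The proof uses only that each point ranks all the others, so it also covers asymmetric dissimilarities. The restriction to sample points is essential, since two freely placed Euclidean prototypes represent any halfplane. The hard distribution depends on $n$, so there is no conflict with Bayes-consistency.

VC dimension 2 is the least possible for such an example.

**Theorem 3.** *If $\mathcal X$ is countable and $\mathcal H$ has VC dimension at most 1, then some metric on $\mathcal X$ condenses $\mathcal H$ to size 12.*

The proof of Theorem 2 needs very large domains. A counting argument in the style of [6] shows that, for less explicit classes, the sample size must be almost linear in the size of the domain.

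**Proposition 4.** *For every $\delta\in(0,1)$ and all large $N$, there is a class on $[N]$ of VC dimension less than $2\lceil3/\delta\rceil$ such that, under every metric, every prototype learner has $R_n>1/4$ for all $n\le N^{1-\delta}/100$.*

We next turn to the role of dimension. If the domain can be ordered so that every concept changes value at most $a\ge1$ times, then the line condenses the class to size $2a$: keep the two sample points at each change. In fixed dimension there is an approximate converse.

**Theorem 5.** *For every $D$ there is $C$ with the following property. Let $\mathcal X$ be a set of $N\ge2$ points in a $D$-dimensional normed space, and suppose that some prototype learner for $\mathcal H$ has $R_n\le1/4$. Then $\mathcal X$ has an ordering along which every $h\in\mathcal H$ changes value at most $Cn^C\log N$ times.*

The proof uses directions, and we make no claim about general doubling spaces.

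Now let $\mathcal X=\mathbb N^t\times\mathbb Q^u$, with $t$ *categorical* and $u$ *numerical* features. A *test* asks whether a categorical feature equals a given value, or whether a numerical feature is at most a given threshold. Let $\mathcal H_{t,u,s}$ consist of all Boolean functions of at most $s$ tests. This class has finite VC dimension and contains the decision trees with $s$ internal nodes.

**Theorem 6.** *Let $s\ge1$ and $t+u\ge2$.*

(a) *If $u\le1$, then $\mathcal H_{t,u,s}$ is prototype-learnable under a Hilbert metric that does not depend on $s$. For $t=u=s=1$, this metric condenses the class to size 4.*

(b) *Under every injection of $\mathcal X$ into a finite-dimensional normed space, every prototype learner has $R_n>1/4$ for all $n$.*

(c) *Under every metric, $k$-NN has worst-case risk at least $1/64$ for all $1\le k\le n$.*

(d) *If $u\ge2$ and $s\ge2$, then under every metric every prototype learner has $R_n\ge1/4$ for all $n$.*

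With a single feature, each concept changes value at most $2s$ times along the natural order. So for $s\ge2$ the classification is complete:

| Features | Where NN compression learns the class |
|---|---|
| Exactly one | On the line |
| At least two, at most one numerical | In Hilbert space, but in no finite-dimensional normed space |
| At least two numerical | In no metric space |

Parts (a) and (c) give a distribution-free counterpart of the separation in [19]. Here compression beats $k$-NN even when $k$-NN chooses its own metric.

**Open problem 1.** Our lower bounds allow relabeling and our upper bounds do not use it. Is there a class that is prototype-learnable under some metric, but under none if relabeling is forbidden?

**Open problem 2.** Consider the $d$ coordinate functions on $\{0,1\}^d$. Is there a metric under which a prototype learner reaches $R_n\le1/4$ with $n$ polynomial in $d$?

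## 5 Learnability under arbitrary metrics

The difficulty in Theorem 2 is that close pairs with opposite labels need not force many prototypes. Two distant prototypes may separate all such pairs at once, and a metric can be designed to exploit this. The proof, in Appendix A, therefore controls all preferences simultaneously.

1. On a stretched grid, halfplanes cut out axis-parallel quadrants of two orientations.
2. By Ramsey's theorem, on a large subgrid the preference of $x$ between $a$ and $b$ depends only on the order of their coordinates.
3. Transitivity then forces a favorite region, which is a quadrant or a halfplane in the same position relative to every $x$.
4. We place two groups $U$ and $V$, each with balanced labels, so that $U$ lies in the favorite region of every point of $V$. Without a prototype in $U$, the learner fails on $U$. With one, it fails on $V$.

For Theorem 3, proved in Appendix B, we represent points as nested or disjoint intervals. The distance between two points is governed by the length of the shortest interval containing both.

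## 6 Learnability in finite dimensions

Along a sequence whose steps all point in nearly the same direction, Voronoi cells are intervals. A learnable concept therefore cannot alternate many times along such a sequence.

The main step towards Theorem 5 is to match a constant fraction of any point set into pairs, so that the direction from one pair to another hardly depends on which endpoints are used. If a concept separates many of these pairs, a pigeonhole argument finds a long, nearly straight sequence of them. We can then choose endpoints with alternating labels, which is impossible. So each concept separates few pairs, and $O(\log N)$ rounds of matching give the ordering. The details are in Appendix C.

## 7 Learnability in infinite dimensions

**Example 1 (the one-hot metric).** Let $u\le1$. Order $\mathcal X$ lexicographically, with the numerical feature first if there is one. Since $\mathcal X$ is countable, there is a strictly increasing map $\pi:\mathcal X\to(0,1)$. Put
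$$\rho(x,z)^2=\#\{\text{categorical features on which }x,z\text{ differ}\}+(\pi(x)-\pi(z))^2 .$$
This is a Hilbert metric: encode the categorical values by orthogonal vectors of length $1/\sqrt2$ and append $\pi$. A point prefers fewer categorical mismatches first, and a closer value of $\pi$ second.

For $t=u=s=1$, four prototypes suffice. Let $T$ be finite. If $h$ is constant on $T$, keep one point. Otherwise there are two cases, in which "first" and "last" refer to $\pi$.

*A category test.* Keep a point $p$ of the tested category, together with its predecessor and successor among the points of $T$ outside that category, if they exist. Points of the category choose $p$. Any other $x\in T$ prefers the prototype on its side of $p$ to $p$ itself, since that prototype is closer in $\pi$ and has no more mismatches.

*A threshold test.* Keep the last point $l$ on the lower side of the threshold and the first point $r$ on the upper side. Also keep the first upper point in the category of $l$ and the last lower point in the category of $r$, if they exist. In each of these categories, the points adjacent to the threshold are kept, so the category is classified correctly. A point of any other category chooses by $\pi$ alone. If it is a lower point it prefers $l$ to every upper prototype, and symmetrically for $r$.

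With several categorical features, a prototype added to protect one category can disturb another. Appendix D shows that the resulting errors can be made small.

## Appendix A. Lower bounds under arbitrary metrics

An *upward quadrant* is a set $\{x_1>a,\ x_2>b\}$ or $\{x_1<a,\ x_2>b\}$. A planar set is *generic* if no two of its points share a coordinate. The *order type* of a generic tuple records the order of its points in each coordinate.

**Lemma 7.** *For every $r\ge1$ there is $N$ such that, for every metric on $[N]^2$, there are a set $T$ of $4r$ points and an upward quadrant $h$ with the following property. Every $h_{P,\lambda}$ with $P\subseteq T$ errs on at least $r-|P|$ points of $T$.*

*Proof.* **Step 1: homogenization.** We use the product Ramsey theorem [13, Section 5.1]: for all $c,M$ there is $N$ such that every $c$-coloring of $\binom{[N]}3\times\binom{[N]}3$ is constant on $\binom A3\times\binom B3$ for some $A,B$ of size $M$.

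Color a pair $(A',B')$ by the table of all preferences within the grid $A'\times B'$, identified with $[3]^2$ in the order-preserving way. Take $M=4r$. On generic triples in $A\times B$, preference then depends only on the order type.

Use this dependence to define preferences on all generic triples in $\mathbb R^2$. Every generic set of at most $4r$ points has a copy in $A\times B$ with the same order type. The copy has the same preferences and the same subsets cut out by upward quadrants. Since $4r\ge4$, the new preferences are transitive on generic sets. It now suffices to find a generic $T\subset\mathbb R^2$.

**Step 2: the favorite region.** We claim that one of the following holds, for all generic triples.

- (I) There is an open coordinate quadrant $Q$ such that each $x$ prefers points in $x+Q$ to points outside it.
- (II) There is a halfplane $W=\{w:\pm w_i>0\}$ such that each $x$ prefers points in $x+W$ to points outside it. Within $x+W$, the preference is determined by the order of the $i$th coordinates.

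Order types are translation-invariant, so take $x=0$. Say that a quadrant *beats* another if its points are always preferred. This relation is transitive.

For opposite quadrants there is only one order type, so one beats the other. For adjacent quadrants $Q,Q'$ lying in $\{\pm w_i>0\}$, there are two order types, distinguished by the $i$th coordinate. So either one beats the other, or the preference between them always goes to the smaller $i$th coordinate, or always to the larger. In the last two cases call them *linked*.

Suppose $Q,Q'$ are linked. Given two points of $Q$, insert a point of $Q'$ whose $i$th coordinate lies between theirs. By transitivity, the same rule orders the points within $Q$, and likewise within $Q'$. A quadrant cannot be ordered monotonically by both coordinates, since it contains both increasing and decreasing pairs. Hence each quadrant is linked to at most one other.

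The quadrants thus fall into blocks of size one or two. If $Q,Q'$ are linked, there is no $R$ such that $Q$ beats $R$ and $R$ beats $Q'$. So "beats" is a linear order on the blocks, and the top block gives (I) or (II).

**Step 3: the sample.** Let $J\subset(-\frac12,\frac12)$ consist of $r$ positive and $r$ negative numbers. In each case we define a generic set $T=U\cup V$, where each of $U,V$ has $r$ points of each label.

*Case (I).* Reflecting the first coordinate preserves the family of upward quadrants, so assume that $Q$ is the northeast or the southwest quadrant. Let
$$h=\{x_1<0,\ x_2>0\},\qquad L_1=\{(-2+\tau,-\tau):\tau\in J\},\qquad L_2=\{(\tau,2-\tau):\tau\in J\}.$$
Both sets are decreasing, and $L_2$ lies northeast of $L_1$. Name them $U,V$ so that $T\cap(x+Q)=U$ for every $x\in V$.

All points of $U$ have the same preferences on $V$, and conversely, because the order types agree. If $P\cap U=\emptyset$, then all of $U$ receives one label, which gives $r$ errors. Otherwise all of $V\setminus P$ chooses the same prototype in $U$, which gives at least $r-|P|$ errors.

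*Case (II).* Let $h$ indicate that the coordinate other than the $i$th is positive. On a finite set, $h$ agrees with an upward quadrant. Reflecting the $i$th coordinate does not affect $h$, so assume $W=\{w_i>0\}$. Writing the $i$th coordinate first, put
$$U=\{(\tau,\tau):\tau\in J\},\qquad V=\{v_j=(-j,(-1)^jj):j\in[2r]\}.$$
All points of $U$ have the same preferences on $V$, so $P\cap U=\emptyset$ again gives $r$ errors.

Otherwise, consider a pair $v_{2l-1},v_{2l}$ disjoint from $P$. The two points have the same nonempty set of prototypes in their favorite halfplanes, so they choose the same prototype. Their labels differ. There are at least $r-|P|$ such pairs. ∎

**Proof of Theorem 2.** Take $N$ from Lemma 7, let $K=3N$, and map $(i,j)\in[N]^2$ to $(i,-K^{-j})\in\mathbb Q^2$. On $[N]^2$, every upward quadrant has the form
$$\{\sigma(i-a-\tfrac12)>0,\ j>b\},\qquad a,b\in\{0,\dots,N\},\ \sigma=\pm1.$$
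This set is the preimage of the upper halfplane
$$x_2>-3K^{-b-1}\sigma\,(x_1-a-\tfrac12).$$
Indeed, the inequality reads $K^{b+1-j}<3\sigma(i-a-\frac12)$, and the right side is either negative or in $[\frac32,K)$.

Apply Lemma 7 to the pulled-back metric and tie-breaking order. Lemma 1(a) gives $R_n\ge(r-n)/(4r)$. Let $r\to\infty$. ∎

**Proof of Proposition 4.** Let $q=\lfloor N^{1-\delta}\rfloor$. Draw $N^2$ independent pairs $(T_j,h_j)$, where $T_j$ is a uniform $q$-subset of $[N]$, and $h_j$ is uniformly random on $T_j$ and zero elsewhere. Let $\mathcal H=\{h_j\}$.

Fix a system of preferences and condition on $T_j$. There are at most $(200e)^{q/100}$ pairs $(P,\lambda)$ with $P\subseteq T_j$ and $|P|\le q/100$. By Hoeffding's inequality, each makes at most $q/4$ errors on $T_j$ with probability at most $e^{-q/8}$. So some pair does so with probability at most $e^{-0.06q}$, and this happens for every $j$ with probability at most $e^{-0.06qN^2}$.

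There are at most $(N!)^N\le e^{N^2\ln N}$ systems of preferences. Hence, with probability tending to one, every system fails on some $(T_j,h_j)$. Lemma 1(a) gives the bound on $R_n$.

Let $r=\lceil3/\delta\rceil$. A shattered set of size $2r$ would contain an $r$-set lying in at least $2^r$ of the $T_j$. A fixed $r$-set lies in $T_j$ with probability at most $(q/N)^r\le N^{-3}$. So such a set exists with probability at most $N^r(N^2N^{-3})^{2^r}\to0$. ∎

## Appendix B. Classes of VC dimension one

**Proof of Theorem 3.** It suffices to give a suitable linear order on the unordered pairs of distinct points. A countable linear order embeds in $(1,2)$, and any assignment of distances in $(1,2)$ is a metric. We may also assume that $\mathcal X$ is finite. A suitable order restricts to a suitable order on every subset, so König's lemma extends the finite case to countable domains.

*Intervals.* Fix $f\in\mathcal H$ and let $F_x=\{h\in\mathcal H:h(x)\ne f(x)\}$. Any two of these sets are nested or disjoint, since otherwise two points would be shattered. We can therefore place the concepts at distinct integers $\tau_h$ so that each nonempty $F_x$ occupies consecutive integers.

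Enlarge the convex hull of each nonempty $F_x$ on both sides, by distinct amounts in $(0,\frac12)$ that increase with $|F_x|$. Give the points with $F_x=\emptyset$ disjoint intervals far away. We obtain closed intervals $I_x$, pairwise nested or disjoint and with distinct endpoints, such that
$$h(x)\neq f(x)\iff \tau_h\in I_x .$$

*The order.* Let $\operatorname{span}(x,z)$ be the length of the convex hull of $I_x\cup I_z$. Order the pairs lexicographically by
$$\Big(\mathbf 1[f(x)\ne f(z)],\ \ \operatorname{span}(x,z),\ \ -\min(|I_x|,|I_z|)\Big),$$
breaking remaining ties arbitrarily. Because of the first entry, the parts of a sample on which $f=0$ and $f=1$ can be condensed separately. So it suffices to find six prototypes when $f$ is constant on $T$.

*The prototypes.* The two label classes are now $A=\{x\in T:\tau_h\in I_x\}$ and $T\setminus A$. If $A$ is empty, keep any point. Otherwise the intervals of $A$ form a chain, and we let $I_p$ be the innermost. Each interval of $T\setminus A$ lies to the left of $I_p$, to its right, or inside it. Let $P$ consist of $p$ and those of the following points of $T$ that exist:

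- $q_L$, whose interval has the largest left endpoint among those left of $I_p$;
- $q_R$, whose interval has the smallest right endpoint among those right of $I_p$;
- $q_0$, any point whose interval is strictly inside $I_p$;
- $a_L$ and $a_R$, the innermost members of $A$ whose intervals contain $I_{q_L}$ and $I_{q_R}$, respectively.

*Correctness.* Prototypes classify themselves, so let $x\in T\setminus P$.

Suppose $x\in A$. We have $\operatorname{span}(x,z)\ge|I_x|$, with equality exactly when $I_z\subset I_x$, and $p$ attains equality. So $x$ chooses a longest prototype interval inside $I_x$. This is not $I_{q_0}$, which is shorter than $I_p$. If $I_{q_L}\subset I_x$, then $I_{q_L}\subsetneq I_{a_L}\subsetneq I_x$, so it is not $I_{q_L}$ either. The same holds for $q_R$. Thus $x$ chooses a prototype in $A$.

Suppose $x\notin A$. Every $a\in A$ has $\operatorname{span}(x,a)\ge\operatorname{span}(x,p)$. If $I_x$ is left of $I_p$, the hull of $I_x\cup I_{q_L}$ starts where $I_x$ starts and ends before $I_p$. So $\operatorname{span}(x,q_L)<\operatorname{span}(x,p)$. The right side is symmetric. If $I_x\subset I_p$, then $\operatorname{span}(x,q_0)<|I_p|=\operatorname{span}(x,p)$. In each case $x$ chooses a prototype outside $A$. ∎

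## Appendix C. Finite-dimensional normed spaces

Write $\operatorname{dir}(a)=a/\|a\|$. The triangle inequality gives
$$\|\operatorname{dir}(a)-\operatorname{dir}(b)\|\le 2\|a-b\|/\|a\|.\tag{1}$$
Partition the unit sphere into fewer than $B$ *sectors* of diameter at most $1/16$. The number $B$ and the constants $C_i$ below depend only on $D$.

A sequence $p_1,\dots,p_M$ is *narrow* if its steps are nonzero and all the vectors $\operatorname{dir}(p_{j+1}-p_j)$ lie within $1/4$ of one unit vector $v$.

**Lemma 8.** *If some prototype learner has $R_n\le1/4$, then no $h\in\mathcal H$ alternates along a narrow sequence of $4n$ points of $\mathcal X$.*

*Proof.* For $i<j<l$, convexity gives $p_j-p_i=\alpha(v+w)$ and $p_l-p_j=\beta(v+w')$, where $\alpha,\beta>0$ and $\|w\|,\|w'\|\le1/4$. Let $\varphi$ be a norm-one functional with $\varphi(v+w)=\|v+w\|$. Then $\varphi(v+w')\ge\frac34-\frac12>0$, so $\|p_l-p_i\|>\|p_j-p_i\|$. Symmetrically, $\|p_l-p_i\|>\|p_l-p_j\|$.

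Let $P$ be a subset of the sequence. By these inequalities, each point outside $P$ chooses the last prototype before it or the first one after it. Between consecutive prototypes the choice switches once. So $h_{P,\lambda}$ changes value at most $|P|-1$ times.

If $h$ alternates and $|P|\le n$, then at least $n+1$ of the $2n$ pairs $(p_{2j-1},p_{2j})$ contain an error. This contradicts Lemma 1(a). ∎

Call a family of disjoint pairs *coherent* if, for any two of its pairs $\{x,x'\}$ and $\{z,z'\}$, the four directions from the first pair to the second are within $1/8$ of each other. Well-separated pairs in the sense of [9] would suffice for this, but a geometric progression has no large family of them. We must also allow long pairs that look narrow from the other pairs.

**Lemma 9.** *Every set of $N'\ge C_1$ points contains a coherent family of at least $N'/C_1$ pairs.*

*Proof.* *Groups.* While at least $B$ points remain, choose a $B$-subset $G$ of smallest diameter $d$, and delete all points within distance $10^5d$ of $G$. The deleted points lie in a ball of radius $(10^5+1)d$. This ball is covered by a bounded number of sets of diameter $d/2$, each containing fewer than $B$ remaining points. So each step deletes at most $C_2$ points.

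We obtain groups $G_1,\dots,G_m$, with $m\ge(N'-B)/C_2$ and diameters $d_1\le\dots\le d_m$, such that
$$\operatorname{dist}(G_j,G_l)>10^5d_j\qquad(j<l).\tag{2}$$

*A forest.* Let $O_l$ be the closed $100d_l$-neighborhood of $G_l$. Recursively, let $U_l$ be the union of $O_l$ and all $U_j$ with $j<l$ that meet $O_l$. We prove two facts by induction on $l$.

First, $U_l$ lies within distance $200d_l$ of $G_l$. If $U_j$ meets $O_l$, then (2) gives $10^5d_j<200d_j+100d_l$. Hence $\operatorname{diam}U_j\le401d_j\le100d_l$, as required.

Second, for $j<l$, either $U_j\subseteq U_l$ or $U_j\cap U_l=\emptyset$. Suppose $U_j$ meets $U_l$ but not $O_l$. Then it meets some $U_i$ with $i<l$ that meets $O_l$. By induction $U_i$ and $U_j$ are nested. Since $U_j$ misses $O_l$, we get $U_j\subseteq U_i\subseteq U_l$.

Thus we obtain a forest by declaring $j$ a descendant of $l$ when $j<l$ and $U_j\subseteq U_l$. At least half of its nodes have at most one child.

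*Pairs.* Choose a pair in $G_l$ for each such node $l$. If $l$ is a leaf, choose any pair. If its only child is $i$, fix $w\in G_i$ and choose distinct $z,z'\in G_l$ for which $\operatorname{dir}(z-w)$ and $\operatorname{dir}(z'-w)$ lie in the same sector. This is possible because $|G_l|=B$.

Consider chosen pairs in $G_j$ and $G_l$ with $j<l$. If $U_j\cap U_l=\emptyset$, the four difference vectors have length greater than $100d_l$ and differ by at most $2d_l$. By (1), their directions differ by at most $0.04$.

Otherwise $G_j\subseteq U_i$, where $i$ is the child of $l$. Each $x\in G_j$ then has $\|x-w\|\le201d_i$, while $\|z-w\|>10^5d_i$ by (2). By (1), $\operatorname{dir}(z-x)$ is within $0.005$ of $\operatorname{dir}(z-w)$, and likewise for $z'$. The four directions differ by at most $1/16+0.01<1/8$.

The family has at least $m/2$ pairs, so $C_1=\max(2B,4C_2)$ works. ∎

**Proof of Theorem 5.** We first show that each $h\in\mathcal H$ separates at most $(4n)^B$ pairs of a coherent family. List the separated pairs and choose a representative $x_j$ from each. For $j<l$, color $(j,l)$ by the sector of $\operatorname{dir}(x_l-x_j)$.

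Suppose there is an increasing monochromatic path with $4n$ vertices. Choose one point from each of its pairs so that the labels alternate. By coherence, every step direction is within $1/8+1/16$ of a fixed vector of the sector. This contradicts Lemma 8.

Now use the Erdős–Szekeres argument. Assign to each index the vector that records, for every color, the number of vertices in the longest increasing path of that color ending there. If $j<l$, the vectors of $j$ and $l$ differ in the color of $(j,l)$. All entries lie in $[4n]$, so there are at most $(4n)^B$ indices.

Apply Lemma 9 to $\mathcal X$, join each pair by an edge, and discard one point of each pair. Repeat until fewer than $C_1$ points remain, and join those by a path. This takes at most $C_1\ln N+1$ rounds and produces a spanning tree. Each $h$ separates the endpoints of at most $(4n)^B(C_1\ln N+1)+C_1$ of its edges.

A depth-first tour crosses each edge twice. Ordering the points by first visit therefore gives at most twice that many changes. ∎

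## Appendix D. Decision trees over mixed features

**Proof of Theorem 6(a).** The bound of four was proved in Section 7. For general $t,s$, we verify the hypothesis of Lemma 1(b) for the metric of Example 1. Fix $h$ and a distribution $\mu$ with finite support $T$.

A *token* is a pair consisting of a categorical feature and a value, so each point carries $t$ tokens. Let $K_0$ be the set of at most $s$ tokens tested by $h$. The thresholds of $h$ divide $\mathcal X$ into at most $s+1$ intervals of the $\pi$-order, which we call *slabs*.

Let $K\supseteq K_0$ be a finite set of tokens. The *signature* $\sigma(x)$ is the set of tokens of $x$ that lie in $K$. A *cell* is a nonempty set consisting of all points of $T$ with a given signature and slab. The concept is constant on each cell, and there are at most $c=(s+1)(|K|+1)^t$ cells.

Build a set $P(K)$ in rounds $j=t,t-1,\dots,0$. In round $j$, add the following points from every cell whose signature has size $j$:

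- its first and last points;
- for each prototype $z$ from an earlier round, the predecessor and successor of $z$ in the cell, if they exist.

Each round multiplies $|P|+1$ by at most $2c+1$, so $|P(K)|\le(2c+1)^{t+1}$.

*Claim: if $x\in T$ shares no token outside $K$ with any prototype, then $z=\mathrm{nn}(x,P(K))$ lies in the cell of $x$.*

Such an $x$ agrees with a prototype $y$ on exactly $|\sigma(x)\cap\sigma(y)|$ categorical features. The prototypes in its own cell attain the maximum, $|\sigma(x)|$. Hence $\sigma(z)\supseteq\sigma(x)$.

Suppose $z$ is outside the cell of $x$, and by symmetry let $\pi(z)>\pi(x)$. If $\sigma(z)=\sigma(x)$, then $z$ lies in a later slab, and we let $y$ be the last point of the cell of $x$. If $\sigma(z)\supsetneq\sigma(x)$, then $z$ was added in an earlier round, and we let $y$ be its predecessor in the cell of $x$. In both cases $y\in P(K)$ and $\pi(x)\le\pi(y)<\pi(z)$. So $y$ is strictly closer to $x$ than $z$ is. This contradiction proves the claim.

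Let $K_{j+1}$ consist of $K_j$ and all tokens of the points of $P(K_j)$. By the claim, $P(K_j)$ errs only on
$$E_j=\{x\in T: x\text{ carries a token in }K_{j+1}\setminus K_j\}.$$
Each point lies in at most $t$ of these sets, so $\sum_j\mu(E_j)\le t$. Some $j\le\lceil t/\varepsilon\rceil$ therefore has $\mu(E_j)\le\varepsilon$. For that $j$, the size of $P(K_j)$ is bounded in terms of $s,t,\varepsilon$ alone. ∎

For the next two parts, let $G\subset\mathcal X$ be a grid on which two features range over $[N]$ and the others are fixed. There are $2N-2$ tests that together separate all pairs of points of $G$.

**Proof of Theorem 6(b).** Along any ordering of $G$, one of these tests changes value at least $(N^2-1)/(2N-2)>N/2$ times. If $R_n\le1/4$ for some $n$, then Theorem 5 applied to $G$ gives $N/2<Cn^C\log(N^2)$ for every $N\ge2$. This is false for large $N$. ∎

**Proof of Theorem 6(c).** For $z\in G$ let $z^*=\mathrm{nn}(z,G\setminus\{z\})$. Some test $h$ separates $z$ from $z^*$ for at least $N/2$ points $z$, and at least half of these share a label. Let $m=\lfloor n/k\rfloor$, take $N\ge4m$, and choose such points $z_1,\dots,z_m$ with a common label.

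Define $\mu$ by drawing $j$ uniformly from $[m]$, and returning $z_j$ with probability $1/16$ and $z_j^*$ otherwise. The number of draws with index $j$ is binomial with mean $n/m\in[k,2k)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. By Markov's inequality, $z_j$ occurs $k/2$ or more times with probability at most $1/4$.

So with probability at least $1/4$, the $k$ nearest neighbors of $z_j$ are all copies of $z_j$ or $z_j^*$, and the latter form a strict majority. The points $z_j$ have total mass $1/16$, so the expected error is at least $1/64$. ∎

**Proof of Theorem 6(d).** On a grid in two numerical features, every upward quadrant is a function of two tests. Lemma 7 and Lemma 1(a) give $R_n\ge(r-n)/(4r)$ for every $r$. ∎

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

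[2] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

[3] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

[4] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[5] S. Ben-David. 2 notes on classes with Vapnik–Chervonenkis dimension 1. arXiv:1507.05307, 2015.

[6] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.

[7] B. Bukh, J. Matoušek, G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* 182, 2011.

[8] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.

[9] P. B. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.

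[10] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.

[11] L.-A. Gottlieb, A. Kontorovich, P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *NIPS*, 2014.

[12] T. Graepel, R. Herbrich, J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning* 59, 2005.

[13] R. L. Graham, B. L. Rothschild, J. H. Spencer. *Ramsey Theory*, 2nd ed. Wiley, 1990.

[14] L. Györfi, R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR* 22, 2021.

[15] P. Hajnal, Z. Liu, G. Turán. Nearest neighbor representations of Boolean functions. *Information and Computation* 285, 2022.

[16] S. Hanneke, A. Kontorovich, S. Sabato, R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.* 49, 2021.

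[17] P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory* 14, 1968.

[18] A. Kontorovich, S. Sabato, R. Urner. Active nearest-neighbor learning in metric spaces. *NIPS*, 2016.

[19] A. Kontorovich, S. Sabato, R. Weiss. Nearest-neighbor sample compression: efficiency, consistency, infinite dimensions. *NIPS*, 2017.

[20] N. Littlestone, M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[21] S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM* 63, 2016.

[22] S. Salzberg, A. L. Delcher, D. Heath, S. Kasif. Best-case results for nearest-neighbor learning. *IEEE Trans. Pattern Anal. Mach. Intell.* 17, 1995.
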